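# The Computational Threshold of Order-based Structure Learning with Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of sampling from the posterior distribution on orderings introduced by Chang, Cai and Zhou. The data are $n$ observations from a $p$-node Gaussian directed acyclic graph (DAG) model with equal error variances, maximum degree $d$ and edge weights of size at most $b$. In a weak-signal regime, with an edge penalty large enough to exclude noise edges, the cost is governed by $\Lambda=d^2b^2\sqrt{n\log p}$. If $\Lambda$ is below a constant, the lazy versions of their three samplers mix in $O(p^5\log p)$ steps, provided that $d$ is fixed or that no weight lies in a constant-factor window around the detection threshold. If $\Lambda$ is above a larger constant and $9\le d\le p^{1-\delta}$, we construct models with no weight in that window on which every chain that relocates at most $p/96$ nodes per step has mixing time at least $e^{c\Lambda p}$. If in addition $n$ is polynomial in $p$, no polynomial-time sampler exists unless $\mathrm{NP}=\mathrm{RP}$. Superpolynomial mixing occurs even under the conditions that Chang, Cai and Zhou use to rule out deep local modes, and even when every adjacent transposition is accepted with probability tending to one.

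## 1 Introduction

We consider Markov chain Monte Carlo (MCMC) methods that learn a DAG by moving among orderings of its nodes (Friedman and Koller, 2003; Agrawal et al., 2018). Chang et al. (2024) developed such a method for Gaussian models with equal error variances, where the DAG is identifiable (Peters and Bühlmann, 2014). Their Proposition 2 treats edge weights of order $\sqrt{\log p/n}$ and an in-degree bound satisfying $d_{\rm in}^2\log p=o(n)$. It shows that reversing one edge changes the score by only $o(\log p)$, so that the chain soon leaves any single local mode. They offer this as a partial explanation of the good mixing seen in simulations, and leave rapid mixing open. We ask how far their proposition can be strengthened.

The closest mixing results need strong signals. Yang et al. (2016) proved rapid mixing for variable selection. Zhou and Chang (2023) proved it for a sampler on equivalence classes under a strong beta-min condition, and gave a slow-mixing example showing that this condition is hard to relax. On the order space, Chang and Kim (2025) showed that, under an extra condition on conditional variances, the population version of the equal-variance objective has no strict local optimum for insertion moves. Finding a highest-scoring DAG is NP-hard in general (Chickering, 1996; Chickering et al., 2004), but those reductions do not use samples from a sparse equal-variance Gaussian model. We know of no published result that locates the signal strength at which order MCMC ceases to be efficient.

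We locate it, up to constant factors, at
$$b\asymp d^{-1}(n\log p)^{-1/4},$$
whenever this exceeds a constant multiple of the detection threshold. The upper bound requires that $d$ be fixed or that borderline weights be absent, and the lower bound requires $9\le d\le p/11$. For weights of order $\sqrt{\log p/n}$, the threshold reads $n\asymp d^4\log^3p$. Thus the condition $d_{\rm in}^2\log p=o(n)$ does not suffice for rapid mixing, and when $d_{\rm in}$ is a power of $p$ the exponent $2$ must be raised to $4$.

The obstruction comes from edges that are too weak to be selected. Suppose that $i-j$ and $l-j$ are selected and $i-l$ is not. The omitted edge still changes the score of every ordering that places $j$ after both $i$ and $l$, by an amount of order $b^2\sqrt{n\log p}$. Each such term may be tiny, but a node can belong to about $d^2$ of them. We choose their signs so that they encode a maximum cut problem. For the upper bound we show that all larger terms cancel, and we control the global interaction caused by the non-decomposable score.

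Two general methods are borrowed. The upper bound uses the condition of Dobrushin (1968) through path coupling (Bubley and Dyer, 1997). Proving that sampling is hard by amplifying a hard optimization problem is standard for spin systems (Dyer et al., 2002; Sly, 2010).

## 2 An order-based posterior with weak signals

### 2.1 Notation and terminology

Let $\mathbb S^p$ be the set of orderings of $[p]$, and write $i\prec j$ when $i$ precedes $j$. Let $\mathcal G_p^\sigma(d_{\rm in})$ be the set of DAGs consistent with $\sigma$ that have in-degree at most $d_{\rm in}$. The degree of a node counts both parents and children, and $|G|$ is the number of edges of $G$.

The mixing time $T_{\rm mix}$ of a chain is the first time at which it is within total variation distance $1/4$ of stationarity from every initial state. A chain on $\mathbb S^p$ is *$r$-local* if any two consecutive states agree after deleting at most $r$ nodes.

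Limits are taken as $p\to\infty$, and $n,d,d_{\rm in},b$ may depend on $p$. "With high probability" means with probability tending to one, uniformly over the models considered. Positive constants $c,C$ may change between occurrences. They depend only on the hyperparameters unless we say otherwise.

### 2.2 Model specification

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors, where
$$\Sigma=(I-B^{\rm T})^{-1}(I-B)^{-1}$$
and $B$ is the weighted adjacency matrix of the true DAG $G^*$. The common error variance is set to one, since the posterior below is scale invariant.

Let $\mathrm{RSS}_j(S)$ be the residual sum of squares from regressing $X_j$ on $X_S$, and put $R(G)=\sum_j\mathrm{RSS}_j(\mathrm{Pa}_j(G))$. The score of Chang et al. (2024) is
$$\phi(G)=-\lambda|G|-N\log R(G),\qquad \lambda=c_0\log p+\tfrac12\log(1+\alpha/\gamma),\qquad N=\tfrac12(\alpha np+\kappa).$$
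Let $\hat G_\sigma$ maximize $\phi$ over $\mathcal G_p^\sigma(d_{\rm in})$. Their posterior is
$$\pi_n(\sigma)\propto e^{\Phi(\sigma)},\qquad \Phi(\sigma)=\phi(\hat G_\sigma).$$
By *the three samplers* we mean their Metropolis chains with adjacent transposition, random transposition and random-to-random proposals, each made lazy by holding with probability $1/2$. All three are $2$-local. Each proposal selects any given adjacent transposition with probability at least $p^{-2}$.

Define
$$\tau=\sqrt{\frac{\log p}{n}},\qquad \theta=\sqrt{\frac{2c_0}{\alpha}},\qquad \varepsilon=\frac{\theta-2}{4},\qquad \Lambda=nd^2b^2\tau=d^2b^2\sqrt{n\log p}.$$
We will see that $\theta\tau$ is the threshold at which an edge is selected. We make two assumptions.

**Assumption 1** (Hyperparameters). The values $\alpha\in(0,1)$, $\gamma>0$, $\kappa\ge0$ and $c_0>2\alpha$ are fixed.

**Assumption 2** (Weak signals). We have $1\le d\le d_{\rm in}<p$, $\ d_{\rm in}\tau\to0$, $\ b\ge2\theta\tau$ and $db^2=o(\tau)$.

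Assumption 1 gives $\varepsilon>0$. It covers the choice $c_0=3$, $\alpha=0.99$ used in the simulations of Chang et al. (2024). The last part of Assumption 2 is equivalent to $\Lambda=o(d\log p)$, so it is automatic when $\Lambda$ is bounded.

Let $d^*$ be the largest in-degree of a minimal independence map of $\Sigma$, over all orderings. Let $\mathcal M(d,b)$ be the set of models with $\max_{i,j}|B_{ij}|\le b$ for which either $G^*$ has maximum degree at most $d$, or $d^*\le d$. The second alternative is the sparsity condition of Chang et al. (2024). A model is *separated* if no $|B_{ij}|$ lies in $(\varepsilon\tau,2\theta\tau)$.

## 3 Complexity of posterior sampling

### 3.1 Rapid mixing below the threshold

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $B\in\mathcal M(d,b)$. Assume that either (i) $B$ is separated, or (ii) $d$ is fixed. There is a constant $c>0$, which in case (ii) may depend on $d$, such that if $\Lambda\le c$, then with high probability each of the three samplers has $T_{\rm mix}\le Cp^5\log p$.

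*Proof.* See Section B.3 in the supplementary material.

**Remark 1.** Case (ii) needs no beta-min condition, and the skeleton of $\hat G_\sigma$ may vary with $\sigma$. We do not know whether separation can be dropped when $d$ grows.

### 3.2 Slow mixing and hardness above the threshold

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $9\le d\le p/11$, and $\Lambda$ exceeds a sufficiently large constant. There is a separated model in $\mathcal M(d,b)$, of maximum degree at most $d$, for which the following hold with high probability.

1. Every $(p/96)$-local chain with stationary distribution $\pi_n$ has $T_{\rm mix}\ge e^{c\Lambda p}$.
2. From every ordering, the Metropolis rule accepts every adjacent transposition with probability at least $e^{-C\Lambda/d}$.

Conversely, for every model in $\mathcal M(d,b)$, the three samplers have $T_{\rm mix}\le e^{C\Lambda p}$ with high probability.

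*Proof.* See Section B.5.

The chain in part 1 may depend on the data in any way. The acceptance probability in part 2 is always $p^{-o(1)}$, and it tends to one if $\Lambda=o(d)$.

Mixing time refers to the worst initial state, so one may hope that a warm start or a different algorithm avoids the problem. The next result rules this out.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $9\le d\le p^{1-\delta}$ for a fixed $\delta>0$, and $\Lambda$ exceeds a sufficiently large constant. Suppose also that $n\le p^{O(1)}$ and that all parameters are computable in time polynomial in $p$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has the following property: for all large $p$ and every separated model in $\mathcal M(d,b)$ of maximum degree at most $d$, with probability at least $3/4$ over $X$, the law of its output is within total variation distance $1/4$ of $\pi_n$.

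*Proof.* See Section B.6. The algorithm may read polynomially many bits of each entry of $X$.

**Remark 2.** The threshold is reached before the data reveal the direction of an isolated edge. The two orientations of an edge of weight $b$ have Kullback–Leibler divergence $b^4/2$ per observation, and $nb^4=\Lambda^2/(d^4\log p)\to0$ for bounded $\Lambda$. Nor is subset selection the difficulty. In our examples, $\hat G_\sigma$ is found by thresholding the sample covariance matrix.

### 3.3 Weights of the order of the detection threshold

We return to the setting of Proposition 2 of Chang et al. (2024). Fix $K\ge2\theta$, and let $\mathcal P$ be the set of models with $\max|B_{ij}|\le K\tau$ and $d^*\le d_{\rm in}$.

**Corollary 1.** Suppose Assumption 1 holds, $1\le d_{\rm in}<p$ and $d_{\rm in}^2\log p=o(n)$. Constants may depend on $K$.

1. If $n\ge Cd_{\rm in}^4\log^3p$, then for every separated model in $\mathcal P$, the three samplers have $T_{\rm mix}=O(p^5\log p)$ with high probability. If $d_{\rm in}$ is fixed, separation is unnecessary, with $C$ depending on $d_{\rm in}$.
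2. If $d_{\rm in}\ge99$ and $n\le cd_{\rm in}^4\log^3p$, there is a separated model in $\mathcal P$ for which, with high probability, the three samplers have
$$T_{\rm mix}\ge\exp\Big\{c\,d_{\rm in}^3\sqrt{\log^3p/n}\Big\},$$
while every adjacent transposition is accepted with probability at least $\exp\{-Cd_{\rm in}\sqrt{\log^3p/n}\}$.
3. Let $d_{\rm in}=\lfloor p^\delta\rfloor$ and $n=\lceil d_{\rm in}^{\,\xi}\rceil$, where $\delta\in(0,1)$, $\xi\in(2,4)$ and the hyperparameters are rational. Unless $\mathrm{NP}=\mathrm{RP}$, the separated models in $\mathcal P$ admit no polynomial-time sampler in the sense of Theorem 3.

*Proof.* See Section B.7.

**Remark 3.** In the models used for parts 2 and 3, all eigenvalues of $\Sigma$ tend to one, so every hypothesis of that proposition holds. If $d_{\rm in}/\log p\to\infty$, the bound in part 2 is superpolynomial throughout its range. The sample size in part 1 is then optimal up to a constant factor.

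For example, take $d_{\rm in}=\lfloor p^{1/4}\rfloor$ and $n=d_{\rm in}^3$. Every adjacent transposition is accepted with probability $1-o(1)$, yet $T_{\rm mix}\ge\exp(p^{3/8})$. The chain leaves each single ordering quickly, as the proposition predicts, but it stays inside a large set of orderings.

# Supplementary material

## A Construction of the hard models

Let $\Gamma=(V,E)$ be a simple cubic graph with $m$ vertices, and let $k=\lfloor d/9\rfloor\ge1$. Assume $4mk\le p$. Introduce $4m$ *types*: one for each $v\in V$, and two, written $e$ and $q_e$, for each $e\in E$. Assign $k$ nodes to each type and leave the remaining nodes isolated.

For each pair of types in the table, join every node of one type to every node of the other, with the stated weight.

| Pair of types | Weight |
|---|---|
| $v$ and $e$, where $v\in e$ | $b$ |
| $q_e$ and $e$ | $b$ |
| distinct $e,f\in E$ with a common endpoint | $-\varepsilon\tau/2$ |
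| $q_e$ and $v$, where $v\in e$ | $-\varepsilon\tau$ |
| $u$ and $v$, where $uv\in E$ | $+\varepsilon\tau$ |

Direct every edge from the smaller node index to the larger, and call the resulting model $B_\Gamma$. Nodes of types $v$, $e$ and $q_e$ have degrees $9k$, $7k$ and $3k$. Hence $B_\Gamma$ is a separated member of $\mathcal M(d,b)$.

For an ordering $\rho$ of the types, define
$$h(\rho)=\sum_{v\in V}\ \sum_{\{e,f\}:\,e\cap f=\{v\}}\mathbf 1\{e,f\prec v\}+2\sum_{e=uv\in E}\Big[\mathbf 1\{q_e,u\prec e\}+\mathbf 1\{q_e,v\prec e\}-\mathbf 1\{u,v\prec e\}\Big].$$
Let $T(\rho)$ be the set of vertices that precede at least two of their three incident edges. Write $\mathrm{cut}(T)$ for the number of edges of $\Gamma$ between $T$ and $V\setminus T$.

**Lemma 1.** We have $h(\rho)\le3m+\mathrm{cut}(T(\rho))$. If $\rho$ lists the types $q_e$ first, then a set $T\subseteq V$, then $E$, and then $V\setminus T$, equality holds and $T(\rho)=T$.

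*Proof.* Put $z_{ve}=\mathbf 1\{v\prec e\}$ and $r_v=\sum_{e\ni v}z_{ve}$. The contribution of $e=uv$ to $h$ is at most
$$2(z_{ue}+z_{ve}-z_{ue}z_{ve})=z_{ue}+z_{ve}+\mathbf 1\{z_{ue}\ne z_{ve}\},$$
with equality if $q_e\prec e$. Therefore
$$h(\rho)\le\sum_v\Big\{\binom{3-r_v}{2}+r_v\Big\}+\sum_{e=uv}\mathbf 1\{z_{ue}\ne z_{ve}\}.$$
The term in braces is $3$ if $r_v\in\{0,3\}$ and $2$ otherwise. At each vertex with $r_v\in\{1,2\}$, replace the single minority value of $z_{ve}$ by the majority value. This raises the first sum by one and lowers the second by at most one. After all replacements the right side equals $3m+\mathrm{cut}(T(\rho))$. For the special orderings, $q_e\prec e$ for all $e$ and no replacement is needed. ∎

Given $\sigma\in\mathbb S^p$, choose one representative node of each type, uniformly and independently. Let $\rho_\sigma$ be the random ordering of types that $\sigma$ induces on the representatives, and put $\bar h(\sigma)=\mathbb E\,h(\rho_\sigma)$.

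## B Proofs

Assumptions 1 and 2 are in force throughout, and $p$ is large. They imply
$$db=o(1),\qquad nd^3b^4=o(\Lambda),\qquad \Lambda^2\ge\log^3p/n. \tag{1}$$

### B.1 High-probability events

Put $W=I+B+B^{\rm T}$ and $s=X^{\rm T}X/n$. The first claim of the next lemma is essentially the Neumann series bound in the supplement of Chang et al. (2024).

**Lemma 2.** For $B\in\mathcal M(d,b)$, we have $\max_{i,j}|\Sigma_{ij}-W_{ij}|=O(db^2)=o(\tau)$. There is a graph $H$ of maximum degree at most $d$ such that $\Sigma_{ij}=o(\tau)$ for all distinct $i,j$ not adjacent in $H$. The conditional independence graph of $\Sigma$ has maximum degree at most $d^2$, and $(\Sigma^{-1})_{jj}=1+o(1)$.

*Proof.* In either case of the definition of $\mathcal M(d,b)$, the in-degree of $G^*$ is at most $d$. So the absolute column sums of $B$ are at most $db$, and every entry of $(B^{\rm T})^rB^{r'}$ with $r+r'\ge1$ has size at most $b(db)^{r+r'-1}$. Summing over $r+r'\ge2$ proves the first claim.

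If $G^*$ has degree at most $d$, let $H$ be its skeleton. The other claims follow from the first and from $\Sigma^{-1}=(I-B)(I-B)^{\rm T}$.

If $d^*\le d$, let $H$ be the conditional independence graph. Placing $j$ last shows that its neighborhood $S$ in $H$ has at most $d$ elements. Thus $\|\Sigma_{SS}-I\|=O(db)=o(1)$. For $i\notin S\cup\{j\}$ we get $\Sigma_{ij}=\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}=O(db^2)$. Likewise $1/(\Sigma^{-1})_{jj}=\Sigma_{jj}-O(db^2)$. ∎

Write $\partial j$ for the neighborhood of $j$ in $H$, and define
$$\mathcal E=\Big\{\max_{i\ne j}|s_{ij}-W_{ij}|\le(2+\varepsilon)\tau,\quad \max_i|s_{ii}-1|\le3\tau\Big\}.$$
The products averaged in $s_{ij}$ are uniformly subexponential. Their variance is $v=1+o(1)$ if $i\ne j$, and $v=2+o(1)$ if $i=j$. Since $\tau\to0$, Bernstein's inequality gives
$$\mathbb P(|s_{ij}-\Sigma_{ij}|>x\tau)\le2p^{-x^2/(2v)+o(1)}$$
for fixed $x$. Lemma 2 and a union bound show that $\mathcal E$ holds with high probability.

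Call a pair $\{i,j\}$ *weak* if $|s_{ij}|\le(\theta-\varepsilon)\tau$, *strong* if $|s_{ij}|\ge(\theta+\varepsilon)\tau$, and *borderline* otherwise. Since $\theta=2+4\varepsilon$, the following hold on $\mathcal E$.

- Every entry of $\Delta=s-I$ has size at most $2b$.
- Pairs with $|W_{ij}|\le\varepsilon\tau$ are weak. This includes all pairs not adjacent in $H$.
- Pairs with $|W_{ij}|\ge2\theta\tau$ are strong. In particular, a separated model has no borderline pair.

From now on, deterministic claims are made on $\mathcal E$.

### B.2 Expansion of the score

For $t>0$, define
$$A_t(\sigma)=N\log t+\max_{G\in\mathcal G_p^\sigma(d_{\rm in})}\{-\lambda|G|-tR(G)\},$$
and call a maximizer *$t$-optimal* for $\sigma$. This maximization separates over nodes. Because $-N\log R=\max_{t>0}(N\log t-tR)+N-N\log N$, we have
$$\Phi(\sigma)=\max_{t>0}A_t(\sigma)+N-N\log N. \tag{2}$$
The maximum is attained at $t_\sigma=N/R(\hat G_\sigma)$, and $\hat G_\sigma$ is $t_\sigma$-optimal.

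Call a set of predecessors of $j$ *admissible* if it contains every predecessor forming a strong pair with $j$, and none forming a weak pair. An admissible set lies in $\partial j$.

**Lemma 3.** Uniformly in $\sigma$, we have $R(\hat G_\sigma)=np\{1+o(1)\}$ and $t_\sigma=\alpha/2+o(1)$. There is a fixed compact interval $\mathcal I\subset(0,\infty)$, with $\alpha/2$ in its interior, such that for $t\in\mathcal I$ all parent sets of a $t$-optimal DAG are admissible.

*Proof.* Let $|S|\le d_{\rm in}$ and $j\notin S$. The absolute row sums of $\Delta_{SS}$ are at most $3\tau+2db+\theta d_{\rm in}\tau=o(1)$. Also $\|s_{Sj}\|^2\le4db^2+\theta^2d_{\rm in}\tau^2=o(\tau)$. Hence $\mathrm{RSS}_j(S)=n\{1+o(1)\}$, which proves the first claim.

For $i\notin S\cup\{j\}$, the same bounds give
$$\mathrm{RSS}_j(S)-\mathrm{RSS}_j(S\cup\{i\})=n\frac{(s_{ij}-s_{iS}s_{SS}^{-1}s_{Sj})^2}{s_{ii}-s_{iS}s_{SS}^{-1}s_{Si}}=n\{s_{ij}+o(\tau)\}^2\{1+o(1)\}.$$
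We have $\lambda=(\alpha/2)\theta^2n\tau^2\{1+o(1)\}$. Choose $\mathcal I$ so that $t(\theta-\varepsilon)^2<\alpha\theta^2/2<t(\theta+\varepsilon)^2$ for all $t\in\mathcal I$. Deleting a weak parent then strictly improves the objective, so an optimal parent set has no weak parent and lies in $\partial j$. Adding a missing strong predecessor is feasible, because $|\partial j|\le d_{\rm in}$, and is also a strict improvement. ∎

For $S\subseteq\partial j$ we have $\|\Delta_{SS}\|\le2db$ and $\|s_{Sj}\|^2\le4db^2$. Expanding $s_{SS}^{-1}$ gives
$$\mathrm{RSS}_j(S)=ns_{jj}-n\sum_{r\ge0}(-1)^rs_{jS}(\Delta_{SS})^rs_{Sj}. \tag{3}$$
The terms with $r\ge2$ total $O(nd^3b^4)$. By (1),
$$\mathrm{RSS}_j(S)=ns_{jj}-n\sum_{i\in S}s_{ij}^2+n\sum_{i\in S}s_{ij}^2(s_{ii}-1)+2n\sum_{\{i,l\}\subseteq S}s_{ij}s_{il}s_{lj}+o(\Lambda), \tag{4}$$
where the last sum is over unordered pairs of distinct nodes.

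Call a triple a *strong triangle* if its three pairs are strong, and set
$$Q_j(\sigma)=ns_{jj}-n\sum_{\substack{i\prec j\\ \{i,j\}\text{ strong}}}s_{ij}^2+2n\sum_{\substack{\{i,l\}:\ i,l\prec j\\ \{i,l,j\}\text{ strong triangle}}}s_{ij}s_{il}s_{lj}.$$
Every pair and every triangle has exactly one last node. Therefore $\sum_jQ_j(\sigma)$ does not depend on $\sigma$.

For a triple that is not a strong triangle, $|s_{ij}s_{il}s_{lj}|\le4(\theta+\varepsilon)b^2\tau$. So (4) gives, for admissible $S$,
$$\mathrm{RSS}_j(S)=Q_j(\sigma)-n\sum_{i\in S:\ \{i,j\}\text{ borderline}}s_{ij}^2+O(\Lambda). \tag{5}$$

**Lemma 4.** For $t\in\mathcal I$ we can write $A_t(\sigma)=a(t)+\sum_jg_j(t,\sigma)$, where $|g_j|\le C\Lambda$ and $g_j$ depends on $\sigma$ only through the members of $\partial j$ that precede $j$. Consequently, $\max\Phi-\min\Phi\le C\Lambda p$.

*Proof.* By Lemma 3 and (5), the maximum of $-\lambda|S|-t\,\mathrm{RSS}_j(S)$ at node $j$ equals
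$$-tQ_j(\sigma)-\lambda\,\#\{i\prec j:\{i,j\}\text{ strong}\}+\sum_{i\prec j:\ \{i,j\}\text{ borderline}}(tns_{ij}^2-\lambda)_++g_j(t,\sigma),$$
with $g_j$ as stated. Summed over $j$, each of the first three terms is independent of $\sigma$. The last claim follows from (2), since $t_\sigma\in\mathcal I$. ∎

For $x\in[0,1]^p$, let $\sigma(x)$ sort the coordinates of $x$, breaking ties by index. This turns a function $f$ on $\mathbb S^p$ into a function of $x$. Define
$$D_vf=\sup|f(x^v)-f(x)|,\qquad D_{uv}f=\sup|f(x^{uv})-f(x^u)-f(x^v)+f(x)|.$$
Here $x^u$ and $x^v$ are obtained from $x$ by changing coordinate $u$ or $v$, and $x^{uv}$ by making both changes.

**Lemma 5.** For a separated model and every node $v$,
$$D_v\Phi\le C\Lambda,\qquad \sum_{u\ne v}D_{uv}\Phi\le C(\Lambda+\Lambda^2/n).$$
An adjacent transposition changes $\Phi$ by at most $C\Lambda/d$.

*Proof.* By Lemma 3, $\hat G_\sigma$ is the graph of strong pairs, oriented by $\sigma$. Thus $\Phi=\text{const}-N\log R$, where $R=R(\hat G_\sigma)$.

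By (3), $R$ is a constant plus a sum of terms
$$\pm\,n\,s_{ji_0}\Delta_{i_0i_1}\cdots\Delta_{i_{r-1}i_r}s_{i_rj}\,\mathbf 1\{i_0,\dots,i_r\prec j\},$$
where $i_0,\dots,i_r$ range over the strong neighbors of $j$. The terms with $r=0$, and those with $r=1$ that form strong triangles, sum to a constant. Every other coefficient has size at most $w_1=Cnb^2\tau$ if $r=1$, and at most $w_r=n(2b)^{r+2}$ if $r\ge2$.

A term of order $r$ involves at most $r+2$ nodes, and a given node occurs in at most $(r+2)d^{r+1}$ such terms. By (1),
$$D_vR+\sum_{u\ne v}D_{uv}R\le C\sum_{r\ge1}(r+2)^2d^{r+1}w_r\le C\Lambda.$$
Swapping adjacent nodes $u,v$ affects a term only if one of them is $j$ and the other is among $i_0,\dots,i_r$. There are at most $2(r+1)d^r$ such terms of order $r$, so the swap changes $R$ by at most $C\Lambda/d$.

Let $R_0=\min_\sigma R=np\{1+o(1)\}$. The identity $\log y'-\log y=(y'-y)\int_0^1\{(1-z)y+zy'\}^{-1}dz$ gives
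$$D_v\log R\le\frac{D_vR}{R_0},\qquad D_{uv}\log R\le\frac{D_{uv}R}{R_0}+\frac{D_uR\,D_vR}{R_0^2}.$$
Multiplying by $N=O(R_0)$ proves the two displayed claims. The bound for a swap follows in the same way. ∎

### B.3 Proof of Theorem 1

**Lemma 6.** Suppose $D_v\Phi\le1$ and $\sum_{u\ne v}D_{uv}\Phi\le1/2$ for all $v$. Then each of the three samplers has spectral gap at least $cp^{-4}$ and mixing time at most $Cp^5\log p$.

*Proof.* Let $\mu$ have density proportional to $e^{\Phi(\sigma(x))}$ on $[0,1]^p$. Under $\mu$, the law of $\sigma(x)$ is $\pi_n$. Consider the random-scan Gibbs sampler for $\mu$.

If two states differ only at $u$, their conditional densities at $v\ne u$ have ratio at least $e^{-D_{uv}\Phi}$. Their total variation distance is therefore at most $D_{uv}\Phi$. One coupled step leaves expected Hamming distance at most $1-1/(2p)$. By path coupling, the distance to stationarity after $\ell$ steps is at most $p\{1-1/(2p)\}^\ell$ from every state. The chain is reversible, so its spectral gap is at least $1/(2p)$. Hence, for every $f$ on $\mathbb S^p$,
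$$\mathrm{Var}_{\pi_n}f\le2\sum_v\mathbb E_\mu\mathrm{Var}_\mu(f\mid x_{-v}).$$

Let $\sigma^{v,\ell}$ be $\sigma=\sigma(x)$ with $v$ moved to position $\ell$. By Cauchy–Schwarz,
$$\mathrm{Var}_\mu(f\mid x_{-v})\le p\sum_{\ell<p}\{f(\sigma^{v,\ell})-f(\sigma^{v,\ell+1})\}^2.$$
An ordered pair $(\sigma',\sigma'')$ differing by an adjacent transposition equals $(\sigma^{v,\ell},\sigma^{v,\ell+1})$ for one choice of $(v,\ell)$ and $p$ choices of $\sigma$. Since $D_v\Phi\le1$, each of these satisfies $\pi_n(\sigma)\le3\min\{\pi_n(\sigma'),\pi_n(\sigma'')\}$. Summing over such pairs,
$$\mathrm{Var}_{\pi_n}f\le6p^2\sum_{(\sigma',\sigma'')}\min\{\pi_n(\sigma'),\pi_n(\sigma'')\}\{f(\sigma')-f(\sigma'')\}^2. \tag{6}$$
The Dirichlet form of each sampler is at least $1/(4p^2)$ times the last sum, which gives the gap.

Finally, $\max\Phi-\min\Phi\le\sum_vD_v\Phi\le p$, so $\log(1/\min\pi_n)\le p+\log p!$. The claim follows from the bound $T_{\rm mix}\le\lceil\text{gap}^{-1}\log(4/\min\pi_n)\rceil$ for lazy reversible chains (Levin and Peres, 2017, Chapter 12). ∎

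Case (i) of Theorem 1 follows from Lemmas 5 and 6.

For case (ii), let constants depend on $d$ and assume $\Lambda\le1$. By (1), $n\ge\log^3p$. Moving one node now changes $t_\sigma$, which can change parent sets throughout the graph. We show that this effect is small.

*Step 1: few parent sets change over a short interval.* Call $t\in\mathcal I$ a *tie point of $j$* if
$$\lambda|S|+t\,\mathrm{RSS}_j(S)=\lambda|S'|+t\,\mathrm{RSS}_j(S')$$
for two subsets $S,S'$ of $\partial j$ of different sizes. Almost surely, distinct subsets of $\partial j$ have distinct residual sums of squares. So, for any ordering, the $t$-optimal parent set of $j$ is unique and constant on each subinterval of $\mathcal I$ that contains no tie point of $j$.

We claim that with high probability, for all intervals $J\subseteq\mathcal I$,
$$\#\{j: j\text{ has a tie point in }J\}\le C\{p\sqrt n\,|J|+\log(np)\}. \tag{7}$$

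The probability calculations in this step are not conditioned on $\mathcal E$. Given the other columns, $X_j$ is Gaussian with covariance $v_jI_n$, where $v_j=1+o(1)$ by Lemma 2. Condition also on the direction of $X_j$, and let $f$ be the density of $\varrho=\|X_j\|$. Then
$$(\log f)''(\varrho)=-(n-1)/\varrho^2-1/v_j\ge-5\qquad\text{for }\varrho\ge\sqrt{n/2}-1.$$
For $\varrho\ge\sqrt{n/2}$ and $0\le z\le1$, it follows that $f(\varrho+z)+f(\varrho-z)\ge2e^{-5/2}f(\varrho)$. Integrating over $z$ gives $f(\varrho)\le C$.

Partition $\mathcal I$ into equal cells of length of order $\log(np)/(p\sqrt n)$, and fix one cell. Let $Y_j$ indicate that $\|X_j\|^2\in[n/2,2n]$ and that $j$ has a tie point in the cell. Under the conditioning above, each of the at most $4^d$ pairs $(S,S')$ ties at a fixed multiple of $\varrho^{-2}$. So $Y_j=1$ confines $\varrho$ to a set of length at most $C\log(np)/p$, and
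$$\mathbb P(Y_j=1\mid X_{-j})\le C\log(np)/p.$$

Properly color the union of $H$ and the conditional independence graph with at most $d^2+d+1$ colors. Given the columns outside a color class, the variables $Y_j$ in the class are independent and obey the last bound. Their sum $Y$ therefore satisfies $\mathbb E e^Y\le(np)^C$. Hence $Y\le(C+2)\log(np)$ except with probability $(np)^{-2}$.

Take a union bound over colors and over the $O(p\sqrt n)$ cells. On $\mathcal E$, every column has squared norm in $[n/2,2n]$. Covering $J$ by cells proves (7).

*Step 2: stability of $t_\sigma$.* Let $\sigma,\sigma'$ differ by relocating $v$. Let $G$ be $t$-optimal for $\sigma$ and $G'$ be $t'$-optimal for $\sigma'$, where $t,t'\in\mathcal I$. Let $U$ consist of $v$, its neighbors in $H$, and all nodes with a tie point in the closed interval between $t$ and $t'$.

For $j\notin U$, the parent sets in $G$ and $G'$ agree, and $Q_j(\sigma)=Q_j(\sigma')$. Since $\sum_jQ_j$ is constant, $\sum_{j\in U}Q_j$ is also the same for both orderings. By (5), each residual sum of squares is within $C\lambda$ of the corresponding $Q_j$. Thus
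$$|R(G)-R(G')|\le C\lambda|U|. \tag{8}$$

Apply this to $\hat G_\sigma$ and $\hat G_{\sigma'}$, for which the left side is $N|1/t_\sigma-1/t_{\sigma'}|$. By (7),
$$c\,np\,|t_\sigma-t_{\sigma'}|\le C\lambda\{p\sqrt n\,|t_\sigma-t_{\sigma'}|+\log(np)\}.$$
Because $\lambda/\sqrt n\to0$, the first term on the right can be absorbed. We obtain
$$|t_\sigma-t_{\sigma'}|\le\zeta,\qquad \zeta=C\lambda\log(np)/(np).$$

*Step 3: the conditions of Lemma 6.* The function $\psi(t)=A_t(\sigma')-A_t(\sigma)$ is continuous and piecewise linear on $\mathcal I$. Taking $t=t'$ away from tie points in (8) shows that its slopes are $O(\lambda)$. By (2),
$$\psi(t_\sigma)\le\Phi(\sigma')-\Phi(\sigma)\le\psi(t_{\sigma'}). \tag{9}$$
Lemma 4 gives $|\psi|\le C\Lambda$, so $D_v\Phi\le C\Lambda$.

Now consider the four orderings in a mixed difference, and let $t_0$ be the value of $t_\sigma$ at one of them. By Step 2, the other three values are within $2\zeta$ of $t_0$. By (9), replacing $\Phi$ with $A_{t_0}$ changes the mixed difference by at most $C\lambda\zeta$.

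By Lemma 4, the mixed difference of $A_{t_0}$ is $O(\Lambda)$, and it vanishes unless $u$ and $v$ are within distance two in $H$. Therefore
$$\sum_{u\ne v}D_{uv}\Phi\le C\Lambda+Cp\lambda\zeta\le C\Lambda+C\frac{\log^3p+\log^2p\,\log n}{n}\le C\Lambda+C\Lambda^2+C\frac{\log n}{n^{1/3}}.$$
The last step uses (1). For small enough $\Lambda$, Lemma 6 applies. ∎

### B.4 The posterior of the hard models

**Lemma 7.** Let $L=\alpha\varepsilon nb^2\tau k^3/2$, so that $L\asymp\Lambda k$. Under $B_\Gamma$, with high probability,
$$\Phi(\sigma)-\Phi(\sigma')=L\{\bar h(\sigma)-\bar h(\sigma')+o(m)\}$$
uniformly in $\sigma,\sigma'$. The error is also uniform in $\Gamma$.

*Proof.* On $\mathcal E$, the strong pairs are exactly the pairs of weight $b$, and $\hat G_\sigma$ orients them according to $\sigma$. Sum (4) over the $4mk$ non-isolated nodes. The first two terms sum to a constant, and the remainders total $o(\Lambda mk)$.

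In the other two terms of (4), replace $s$ by $W$. On $\mathcal E$, for every $\sigma$, the resulting error is at most
$$Cnb^2\sum_j\sum_{i,l\in\partial j}\big(|s_{ij}-W_{ij}|+|s_{il}-W_{il}|\big),$$
where $H$ is the skeleton of $B_\Gamma$. This bound does not involve $\sigma$. By Lemma 2, every entry satisfies $\mathbb E|s_{il}-W_{il}|\le2n^{-1/2}+O(db^2)=o(\tau)$. The bound therefore has expectation $o(\Lambda mk)$. By Markov's inequality it is $o(\Lambda mk)$ with high probability.

After the replacement, the term containing $s_{ii}-1$ vanishes. What remains is
$$2nb^2\sum_j\sum_{\{i,l\}}W_{il}\,\mathbf 1\{i,l\prec j\},$$
where $i,l$ are distinct strong neighbors of $j$. Pairs of the same type have $W_{il}=0$. The other triples of types are exactly those appearing in $h$, and $W_{il}$ is $-\varepsilon\tau/2$ times the corresponding coefficient in $h$. Each triple of types accounts for $k^3$ triples of nodes. Hence
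$$R(\hat G_\sigma)=\text{const}-\varepsilon nb^2\tau k^3\,\bar h(\sigma)+o(\Lambda mk).$$

The number of edges of $\hat G_\sigma$ is constant. By Lemma 3 and the mean value theorem,
$$\Phi(\sigma)-\Phi(\sigma')=-\{\alpha/2+o(1)\}\{R(\hat G_\sigma)-R(\hat G_{\sigma'})\}.$$
Since $\bar h=O(m)$, the lemma follows. ∎

Let $\mathrm{OPT}$ be the size of a maximum cut of $\Gamma$. For fixed $\eta>0$, put
$$Z_\eta=\{\sigma:\bar h(\sigma)\le3m+\mathrm{OPT}-\eta m\}.$$
For $T\subseteq V$, let $O_T$ be the set of orderings in which the non-isolated nodes form the four consecutive groups of Lemma 1. Assigning independent uniform labels to the nodes, with one quarter of $[0,1]$ for each group, shows that $|O_T|\ge4^{-4mk}p!$.

If $T$ is a maximum cut, then $\bar h=3m+\mathrm{OPT}$ on $O_T$. By Lemma 7, with high probability,
$$\frac{\pi_n(Z_\eta)}{\pi_n(O_T)}\le4^{4mk}e^{-L\eta m/2}\le e^{-c\eta\Lambda mk}\qquad\text{whenever }\Lambda\ge C/\eta. \tag{10}$$

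### B.5 Proof of Theorem 2

For each $m=6\cdot2^r$ there is a simple bipartite cubic graph on $m$ vertices whose second adjacency eigenvalue is at most $2\sqrt2$. These graphs are obtained by repeated $2$-lifts of $K_{3,3}$ (Marcus et al., 2015). Let $\Gamma$ be one of them, with $m\ge24$ and $4mk\le p$. Since $3-2\sqrt2>1/6$,
$$\mathrm{cut}(Y)\ge|Y|(m-|Y|)/(6m)\qquad\text{for all }Y\subseteq V.$$

Let $T_0$ be one side of the bipartition. Define the random set $Y_\sigma=T(\rho_\sigma)\,\triangle\,T_0$, and put $y(\sigma)=\mathbb E|Y_\sigma|$. An edge is left uncut by $T(\rho_\sigma)$ exactly when it is cut by $Y_\sigma$. By Lemma 1,
$$\bar h(\sigma)\le3m+\mathrm{OPT}-\frac{y(\sigma)\{m-y(\sigma)\}-\mathrm{Var}|Y_\sigma|}{6m}.$$
Whether $v\in Y_\sigma$ depends only on the representatives of $v$ and of its three edges. These events are independent for two non-adjacent vertices, so $\mathrm{Var}|Y_\sigma|\le m$. If $y(\sigma)\in[m/3,2m/3]$, the fraction above is at least $(2m/9-1)/6\ge m/36$. Thus the band
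$$Z=\{\sigma: m/3\le y(\sigma)\le2m/3\}$$
is contained in $Z_{1/36}$.

The sets $\{y<m/3\}$ and $\{y>2m/3\}$ contain $O_{T_0}$ and $O_{V\setminus T_0}$, respectively. Let $\mathcal S$ be one of these two sets with $\pi_n(\mathcal S)\le1/2$. By (10),
$$\pi_n(Z)/\pi_n(\mathcal S)\le e^{-c\Lambda mk}.$$

A non-isolated node is a representative with probability $1/k$, and it then affects the membership of at most two vertices in $Y_\sigma$. So an $(mk/12)$-local step changes $y$ by at most $m/6$. Every such step out of $\mathcal S$ therefore lands in $Z$, and the stationary flow out of $\mathcal S$ is at most $\pi_n(Z)$. The bottleneck bound (Levin and Peres, 2017, Section 7.2) gives, for every $(mk/12)$-local chain and large enough $\Lambda$,
$$T_{\rm mix}\ge\frac{\pi_n(\mathcal S)}{4\pi_n(Z)}\ge e^{c\Lambda mk}. \tag{11}$$

Since $d\le p/11$, the value $m=24$ satisfies $4mk\le p$. Take the largest $m=6\cdot2^r$ that does. Then $mk>p/8$, and (11) proves part 1. Part 2 follows from Lemma 5.

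For the converse, apply (6) to the uniform distribution, for which $\Phi$ is constant. By Lemma 4, $\max\pi_n/\min\pi_n\le e^{C\Lambda p}$. Comparing variances and Dirichlet forms gives a spectral gap of at least $cp^{-4}e^{-C\Lambda p}$. Since $\log(1/\min\pi_n)\le\log p!+C\Lambda p$ and $\Lambda\ge1$, we get $T_{\rm mix}\le e^{C\Lambda p}$ with a larger $C$. ∎

### B.6 Proof of Theorem 3

Maximum cut is APX-complete on cubic graphs (Alimonti and Kann, 2000). Hence there is an absolute constant $\eta>0$ such that, given a simple cubic graph on $m$ vertices, it is NP-hard to find a cut of size at least $\mathrm{OPT}-2\eta m$. Require $\Lambda\ge C/\eta$, as in (10).

Suppose the sampler exists. Given $\Gamma$ with $m$ large, choose $p\ge m^{1/\delta}$ polynomial in $m$, so that $4mk\le p$. Draw $X$ from $B_\Gamma$ and run the sampler. The polynomially many bits of $X$ that it can read can be simulated in polynomial time, with total variation error $o(1)$.

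By (10), $\pi_n(Z_\eta)=o(1)$ with high probability. The output $\sigma$ therefore lies outside $Z_\eta$ with probability at least $1/2-o(1)$. For such $\sigma$, draw representatives and return $T(\rho_\sigma)$. By Lemma 1,
$$\mathbb E\{\mathrm{OPT}-\mathrm{cut}(T(\rho_\sigma))\}\le3m+\mathrm{OPT}-\bar h(\sigma)<\eta m.$$
By Markov's inequality, the returned cut has size at least $\mathrm{OPT}-2\eta m$ with conditional probability at least $1/2$.

Repeating the procedure and keeping the best cut solves an NP-hard problem in randomized polynomial time. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

### B.7 Proof of Corollary 1

For $2\theta\tau\le b\le K\tau$ and $1\le d\le d_{\rm in}$, Assumption 2 holds and $\Lambda\asymp d^2\sqrt{\log^3p/n}$. Part 1 is Theorem 1 with $d=d_{\rm in}$ and $b=K\tau$.

For the other parts, take $b=2\theta\tau$. The model $B_\Gamma$ has only $4mk$ non-isolated nodes, so $d^*<4mk$. Hence $B_\Gamma\in\mathcal P$ whenever $4mk\le d_{\rm in}$. Also $\|B_\Gamma\|\le db=o(1)$, which gives the eigenvalue claim in Remark 3.

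For part 2, take $d=\lfloor d_{\rm in}/11\rfloor\ge9$ and $m=24$. Then $4mk\le d_{\rm in}$ and $mk/12\ge2$. The upper bound on $n$ makes $\Lambda$ as large a constant as required. So (11) applies to the three samplers, and its exponent has order $d_{\rm in}^3\sqrt{\log^3p/n}$. The acceptance bound follows from Lemma 5.

For part 3, take $d=\lfloor d_{\rm in}^{\,\xi/4}\rfloor$. Then $\Lambda\asymp\log^{3/2}p\to\infty$, and $d_{\rm in}/d$ grows as a positive power of $p$. Given $\Gamma$, we can choose $p$ polynomial in $m$ so that $4mk\le d_{\rm in}$. The argument of Section B.6 then uses only separated models in $\mathcal P$. ∎
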